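# A Short Proof of the Central Limit Theorem for the Worst-case Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment that helps on average may fail on part of the population. Jeong and Namkoong measure this risk by the worst-case treatment effect (WTE) over subpopulations of a given size, and prove that a cross-fitted estimator of it is asymptotically normal. We give an elementary proof of their theorem, for the same point and variance estimators and under weaker hypotheses. Weak duality places a nearly horizontal line below the objective that the estimator minimizes, and this line approximates the minimum to within $o_p(n^{-1/2})$. A single second moment calculation then gives asymptotic linearity.

## 1 Introduction

An average treatment effect says little about a population whose composition differs from that of the study. Jeong and Namkoong [3] therefore consider the least favorable average effect among subpopulations that make up at least an $\alpha$-fraction of the study population. Their main result [3, Theorem 1] states that an augmented estimator of this quantity is asymptotically linear and gives valid normal confidence intervals, even when the nuisance functions are estimated slowly.

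The difficulty is that the estimator is not a sample average. It contains the minimum of a nonsmooth empirical objective, which itself depends on an estimated regression function. The proof in [3] localizes the minimizer by epi-convergence, proves a functional central limit theorem by bracketing, and establishes uniform Hadamard differentiability in order to apply the delta method. It then controls the bias by differentiating along a path of nuisance functions, tracking quantiles along that path, and smoothing indicators.

We replace the analysis of the minimum by one chain of inequalities, display (8) below, and the analysis of the bias by one identity, display (10). The only limit theorems we need are dominated convergence, the law of large numbers, the scalar i.i.d. central limit theorem and Slutsky's lemma. No result of [3] is used.

The shorter argument also assumes less. The uniform rate $o(n^{-1/3})$ can be relaxed to $o(n^{-1/4})$. We drop the envelope, almost sure convergence and bounded conditional variance conditions of [3], and we place no density condition on the estimated regression.

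**Related work.** Li, Mittal, Namkoong and Xia [5] prove the analogous theorem for prediction losses, again at the rate $n^{-1/3}$. The closest earlier work is by Kallus [4, Theorem 4.2], who already obtains the rate $o(n^{-1/4})$ for the same estimand. He changes the estimator: the threshold is fixed out of fold, so no minimum has to be analyzed. He also assumes bounded outcomes and a distribution function that is continuously differentiable at the quantile. Reaching the theorem of [3] by that route would require removing these assumptions and then comparing the two estimators. In our proof the fixed-threshold and minimized objectives are adjacent terms of (8), so both are handled at once. We need neither a rate for the minimizer nor an expansion of the population objective in the threshold.

The individual ingredients are known. The dual formula is due to Rockafellar and Uryasev [7]. Bounding an optimal value by evaluating at two near-minimizers is the usual argument behind Danskin's theorem and the asymptotics of stochastic programs [9], and it also occurs inside the differentiability lemma of [3]. The observation that a plug-in rule errs only near its threshold is the margin argument from classification [1], used for causal parameters by Luedtke and van der Laan [6] and Semenova [8]. The second moment step is standard for cross-fitting [2]. For directly observed variables, Zwingmann and Holzmann [10] showed that a tail average is asymptotically normal without a density at the quantile, and our Assumption 5 is their condition. Our contribution is to combine these ingredients through an affine minorant that pairs the *true* worst-case weight with the *estimated* regression.

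## 2 Approach

We observe $n$ i.i.d. copies of $D=(X,Y,Z)\sim P$, where $Z\in\{0,1\}$ is the treatment and $Y=Y(Z)$. We write $Qf=\int f\,dQ$ and $t_+=\max(t,0)$, and $\|\cdot\|_p$ is the $L^p(P)$ norm. Let
$$
\mu_z(X)=\mathbb E[Y(z)\mid X],\qquad \mu=\mu_1-\mu_0,\qquad e(X)=P(Z=1\mid X).
$$

**Assumption 1** (Ignorability). $(Y(0),Y(1))$ is independent of $Z$ given $X$.

**Assumption 2** (Overlap). For some $c>0$, $e(X)\in[c,1-c]$ almost surely.

**Assumption 3** (Moments). $\mathbb E[Y(z)^2]<\infty$ for $z=0,1$.

Fix $\alpha\in(0,1)$; the endpoint $\alpha=1$ is treated at the end of Appendix C. Let $\mathcal Q_\alpha$ consist of the laws $Q_X$ such that $P_X=\lambda Q_X+(1-\lambda)Q_X'$ for some $\lambda\in[\alpha,1]$ and some law $Q'_X$. The estimand is
$$
\mathrm{WTE}_\alpha=\sup_{Q_X\in\mathcal Q_\alpha}Q_X\mu .
$$
Denote the $(1-\alpha)$-quantile of $f$ under $Q$ by $q_Q(f)=\inf\{t:Q(f\le t)\ge 1-\alpha\}$, and put
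$$
F(t)=P(\mu\le t),\qquad q=q_P(\mu),\qquad h=\alpha^{-1}\mathbf 1\{\mu\ge q\}.
$$
Weak duality for this problem is the pointwise inequality
$$
wt\le \alpha^{-1}t_+\quad\text{for } 0\le w\le\alpha^{-1},\qquad\text{with equality at } w=\alpha^{-1}\mathbf 1\{t\ge0\}. \tag{1}
$$
It gives the following familiar formula, proved in Appendix D.

**Lemma 1.** *If $\mu$ is integrable and $P(\mu=q)=0$, then $Ph=1$ and $\mathrm{WTE}_\alpha=q+\alpha^{-1}P(\mu-q)_+$.*

Define the inverse propensity weight and the augmentation term by
$$
a=\frac{Z}{e(X)}-\frac{1-Z}{1-e(X)},\qquad \kappa=h(X)\,a\,\bigl(Y-\mu_Z(X)\bigr).
$$

> **Algorithm 1** (the estimator of [3]). Split the sample into a fixed number $K$ of equal folds, with empirical measures $\hat P_k$. For each $k$:
>
> 1. From data independent of fold $k$, fit $\hat\mu_{0,k},\hat\mu_{1,k},\hat e_k$ and a threshold $\hat q_k$. Set $\hat\mu_k=\hat\mu_{1,k}-\hat\mu_{0,k}$ and $\hat h_k=\alpha^{-1}\mathbf 1\{\hat\mu_k\ge\hat q_k\}$. Form $\hat a_k$ and $\hat\kappa_k$ by substituting these estimates in $a$ and $\kappa$.
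> 2. Compute
> $$\hat\omega_{\alpha,k}=\inf_{\eta\in\mathbb R}\bigl\{\eta+\alpha^{-1}\hat P_k(\hat\mu_k-\eta)_+\bigr\}+\hat P_k\hat\kappa_k,$$
> $$\hat\sigma^2_{\alpha,k}=\alpha^{-2}\operatorname{Var}_{\hat P_k}\bigl((\hat\mu_k-\hat q_k)_+\bigr)+\operatorname{Var}_{\hat P_k}(\hat\kappa_k).$$
>
> Return the averages $\hat\omega_\alpha$ and $\hat\sigma_\alpha^2$ of these quantities over $k$.

## 3 Asymptotics

We need rates for the nuisance estimates and a mild condition on the quantile.

**Assumption 4.** There are constants $\delta_n,r_n\to0$ such that $p_n:=P(|\mu-q|\le r_n)$ satisfies $r_np_n=o(n^{-1/2})$ and, with probability tending to one, for every $k$:

- (a) $\hat e_k\in[c,1-c]$ and $\|\hat e_k-e\|_2+\sum_z\|\hat\mu_{z,k}-\mu_z\|_2\le\delta_n$;
- (b) $\|\hat e_k-e\|_2\sum_z\|\hat\mu_{z,k}-\mu_z\|_2\le\delta_nn^{-1/2}$;
- (c) $\|\hat\mu_k-\mu\|_\infty+|\hat q_k-q|\le r_n$.

**Assumption 5.** $P(\mu=q)=0$, and $F(q-t)<1-\alpha<F(q+t)$ for every $t>0$.

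If $F$ is differentiable at $q$, then $p_n=O(r_n)$, so any $r_n=o(n^{-1/4})$ is allowed. The next lemma, also proved in Appendix D, confirms that we cover the original theorem in full.

**Lemma 2.** *The hypotheses of [3, Theorem 1] imply Assumptions 1–5.*

The influence function and asymptotic variance are
$$
\psi=q+\alpha^{-1}(\mu-q)_+-\mathrm{WTE}_\alpha+\kappa,\qquad
\sigma_\alpha^2=\alpha^{-2}\operatorname{Var}\bigl((\mu-q)_+\bigr)+\operatorname{Var}(\kappa).
$$

**Theorem 1.** *Under Assumptions 1–5,*
$$
\sqrt n\,(\hat\omega_\alpha-\mathrm{WTE}_\alpha)=\frac1{\sqrt n}\sum_{i=1}^n\psi(D_i)+o_p(1). \tag{2}
$$
*Moreover, $\hat\sigma_\alpha^2\xrightarrow{p}\sigma_\alpha^2\in(0,\infty)$ and $\sqrt n\,(\hat\omega_\alpha-\mathrm{WTE}_\alpha)/\hat\sigma_\alpha\xrightarrow{d}N(0,1)$.*

### Sketch of proof for Theorem 1

We show that on each fold
$$
\hat\omega_{\alpha,k}-\mathrm{WTE}_\alpha=\hat P_k\psi+o_p(n^{-1/2}), \tag{3}
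$$
$$
\hat\sigma^2_{\alpha,k}=\sigma_\alpha^2+o_p(1). \tag{4}
$$

Part I (Appendix A) removes the infimum. By (1), the objective lies above the line $\eta\mapsto\eta+\hat P_k[h(\hat\mu_k-\eta)]$, and it nearly touches this line at $\hat q_k$. The slope $1-\hat P_kh$ involves no estimated function and is $O_p(n^{-1/2})$. Consistency of the minimizer therefore determines the minimum to within $o_p(n^{-1/2})$.

Part II (Appendix B) bounds the mean and variance of the sample average that remains, which gives (3). Part III (Appendix C) obtains (4) from the triangle inequality. The appendices contain the complete proof.

## 4 Discussion

The rate $o(n^{-1/4})$ cannot be relaxed to $O(n^{-1/4})$ for this estimator. Let $X=(U,S)$, where $U$ is uniform on $[0,1]$, $S$ is a fair sign, and $Z$ is a fair coin, all independent. Take $Y(z)=zU$, $\hat e=1/2$, $\hat\mu_z=z(U+n^{-1/4}S)$ and $\hat q=q=1-\alpha$.

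Evaluating the objective at $q$ bounds $\hat\omega_\alpha$ above by the sample mean of $\phi_n=q+\hat h(\hat\mu-q)+\hat\kappa$. By bounded convergence, $\phi_n\to\mathrm{WTE}_\alpha+\psi$ in $L^2(P)$. For large $n$,
$$
P\phi_n=q+P[\hat h(U-q)]=\mathrm{WTE}_\alpha-\frac{1}{2\alpha\sqrt n}.
$$
The remainder in (2) is therefore at most $-1/(2\alpha)+o_p(1)$, and (2) fails.

The efficiency bound [3, Theorem 2] is a separate statement about the model, and we do not revisit it.

## Appendix

**Notation and conventions.** Fix a fold, and drop the index $k$ from $\hat P_k$ and the nuisance estimates.

In proving (3) and (4), we may take the estimates to be a deterministic sequence satisfying Assumption 4(a)–(c). Indeed, they are independent of the fold. The probability that an error exceeds a given tolerance is therefore at most $o(1)$ plus the supremum of that probability over fixed estimates satisfying (a)–(c). This supremum tends to zero if the probability does so along every deterministic sequence.

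Inequalities between functions are meant $P$-almost everywhere, so they hold almost surely at all points of the fold. Since quantiles are monotone and commute with adding constants,
$$
|q_Q(f)-q_Q(g)|\le r\quad\text{whenever } |f-g|\le r\ \ Q\text{-almost everywhere}. \tag{5}
$$

### A Proof of Theorem 1: Part I

Where $\hat h\ne h$, exactly one of $\hat\mu-\hat q$ and $\mu-q$ is nonnegative. These two numbers differ by at most $r_n$, so both lie in $[-r_n,r_n]$. Hence
$$
|\hat\mu-\hat q|\le r_n\ \text{ on }\{\hat h\neq h\},\qquad P|\hat h-h|\le p_n/\alpha\to0, \tag{6}
$$
where the limit uses $P(\mu=q)=0$.

Define the objective and its affine minorant,
$$
G(\eta)=\eta+\alpha^{-1}\hat P(\hat\mu-\eta)_+,\qquad L(\eta)=\eta+\hat P[h(\hat\mu-\eta)].
$$
The function $G$ is continuous and piecewise linear. Its right slope $1-\alpha^{-1}\hat P(\hat\mu>\eta)$ is nonnegative exactly when $\eta\ge\hat\eta:=q_{\hat P}(\hat\mu)$, so $\hat\eta$ minimizes $G$.

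For each $t>0$, Assumption 5 and the law of large numbers give $\hat P(\mu\le q-t)<1-\alpha<\hat P(\mu\le q+t)$ with probability tending to one. Thus $q_{\hat P}(\mu)\xrightarrow{p}q$, and by (5),
$$
|\hat\eta-q|\le r_n+|q_{\hat P}(\mu)-q|=o_p(1). \tag{7}
$$

Now use, in order, inequality (1), the minimality of $\hat\eta$, the equality case of (1), and (6):
$$
L(\hat\eta)\;\le\; G(\hat\eta)\;\le\; G(\hat q)\;=\;L(\hat q)+\hat P[(\hat h-h)(\hat\mu-\hat q)]\;\le\; L(\hat q)+r_n\hat P|\hat h-h|. \tag{8}
$$
The term $r_n\hat P|\hat h-h|$ is nonnegative with mean at most $r_np_n/\alpha$, so it is $o_p(n^{-1/2})$. Since $h$ is bounded and $Ph=1$, the slope $1-\hat Ph$ of $L$ is $O_p(n^{-1/2})$. By (7) and $\hat q\to q$, both ends of (8) therefore equal $L(q)+o_p(n^{-1/2})$. We conclude that
$$
\inf_\eta G(\eta)=q+\hat P[h(\hat\mu-q)]+o_p(n^{-1/2}). \tag{9}
$$

### B Proof of Theorem 1: Part II

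Put $\varepsilon=Y-\mu_Z(X)$ and $d=\hat\mu_Z(X)-\mu_Z(X)$, so that $\kappa=ha\varepsilon$ and $\hat\kappa=\hat h\hat a(\varepsilon-d)$. Since $h(\mu-q)=\alpha^{-1}(\mu-q)_+$, equation (9) gives
$$
\hat\omega_{\alpha,k}-\mathrm{WTE}_\alpha=\hat P\psi+\hat PR+o_p(n^{-1/2}),\qquad R=h(\hat\mu-\mu)+\hat\kappa-\kappa .
$$
We will use the bounds
$$
|a|,|\hat a|\le c^{-1},\qquad |\hat a-a|\le c^{-2}|\hat e-e|,\qquad \|d\|_2\le\textstyle\sum_z\|\hat\mu_z-\mu_z\|_2 .
$$

*Second moment of $R$.* We have $\hat\kappa-\kappa=(\hat h\hat a-ha)\varepsilon-\hat h\hat a\,d$. The factor $\hat h\hat a-ha$ is uniformly bounded, and it tends to zero in $P$-probability by (6) and Assumption 4(a). As $\varepsilon\in L^2(P)$, dominated convergence shows that the first term tends to zero in $L^2(P)$. The second term has norm at most $\delta_n/(\alpha c)$. Hence $\|\hat\kappa-\kappa\|_2\to0$, and so $\|R\|_2\to0$.

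*Mean of $R$.* Ignorability gives $\mathbb E[\varepsilon\mid X,Z]=0$, and the definition of $a$ gives $\mathbb E[ad\mid X]=\hat\mu-\mu$. Therefore
$$
PR=P[h(\hat\mu-\mu)]-P[\hat h\hat a\,d]=P[(h-\hat h)(\hat\mu-\mu)]-P[\hat h(\hat a-a)d]. \tag{10}
$$
By (6), the Cauchy–Schwarz inequality and Assumption 4(b)–(c),
$$
|PR|\le \frac{r_np_n}{\alpha}+\frac{\delta_n}{\alpha c^2\sqrt n}=o(n^{-1/2}).
$$

The fold consists of $n/K$ i.i.d. observations, so
$$
\mathbb E(\hat PR)^2\le(PR)^2+\frac Kn\|R\|_2^2=o(n^{-1}).
$$
This proves (3). Averaging over the folds proves (2).

### C Proof of Theorem 1: Part III

The empirical standard deviation $s(f)=\operatorname{Var}_{\hat P}(f)^{1/2}$ is a seminorm, and $s(f)^2\le\hat Pf^2$. If $f_n\to f$ in $L^2(P)$, then Markov's inequality gives
$$
|s(f_n)-s(f)|^2\le\hat P(f_n-f)^2=o_p(1),
$$
while $s(f)^2\xrightarrow{p}\operatorname{Var}(f)$ by the law of large numbers. This applies to $\hat\kappa\to\kappa$ by Part II. It also applies to $(\hat\mu-\hat q)_+\to(\mu-q)_+$, because these functions differ by at most $r_n$. This proves (4), and hence $\hat\sigma^2_\alpha\xrightarrow{p}\sigma^2_\alpha$.

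Lemma 1 and $\mathbb E[\kappa\mid X]=0$ give $P\psi=0$ and $P\psi^2=\sigma_\alpha^2<\infty$. The variable $(\mu-q)_+$ is positive with probability $\alpha$ and zero otherwise, so $\sigma_\alpha>0$. The last claim of the theorem follows from (2), the central limit theorem and Slutsky's lemma. $\square$

**Remark** ($\alpha=1$). Here the quantile is $-\infty$, and [3] reads Algorithm 1 as the augmented inverse propensity weighted estimator of the average effect. This amounts to taking $h=\hat h=1$ and $q=\hat q=0$, and replacing $t_+$ by $t$. Then (9) holds with no remainder, and the term containing $h-\hat h$ in (10) vanishes. Parts II and III give (2) and variance consistency as before, and the studentized limit follows whenever $\sigma_1>0$.

### D Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We always have $F(q-)\le1-\alpha\le F(q)$. With no atom at $q$, this gives $P(\mu\ge q)=\alpha$, that is, $Ph=1$. Every $Q_X\in\mathcal Q_\alpha$ satisfies $Q_X\le P_X/\alpha$, so it has a density $w\in[0,\alpha^{-1}]$ with respect to $P_X$. By (1),
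$$
Q_X\mu=q+P[w(\mu-q)]\le q+\alpha^{-1}P(\mu-q)_+ .
$$
Equality holds for $w=h$. This is the density of $P_X(\cdot\mid\mu\ge q)$, which is a mixture component of $P_X$ with weight $\alpha$. $\square$

*Proof of Lemma 2.* Our Assumptions 1–3 and 4(a)–(b) are contained in the assumptions of [3] with the same numbers.

Assumption 5 of [3] requires that, for each function on the segment from $\mu$ to $\hat\mu_k$, the distribution function have a positive derivative at its $(1-\alpha)$-quantile. At the endpoint $\mu$, this says that $F'(q)$ exists and is positive. Our Assumption 5 follows, and so does
$$
P(|\mu-q|\le t)\le F(q+t)-F(q-2t)=O(t)\qquad(t\downarrow0).
$$

Assumption 4(c) of [3] bounds both $\|\hat\mu_k-\mu\|_\infty$ and $|\hat q_k-q_P(\hat\mu_k)|$ by $\delta_nn^{-1/3}$. By (5), $|q_P(\hat\mu_k)-q|$ obeys the same bound. Our condition 4(c) therefore holds with $r_n=3\delta_nn^{-1/3}$, and $r_np_n=O(r_n^2)=o(n^{-1/2})$. $\square$
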